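# Roughness and the Consistency of Kernel-Matched Registration at Narrow Bandwidths

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel-matched registration aligns two noisy records without smoothing them, and is meant to benefit from sharp features of the underlying curve. We ask how sharp these features have to be. We consider uniformly distributed time points, regular symmetric unimodal noise, warps with fixed end points and bounded slope, and a range of bandwidths so narrow that a warp can pick out individual coincidences between the records. The estimator then approaches the maximizers of an explicit functional that favours the identity map. If the curve is continuous with bounded variation, or is Hölder continuous of order above 1/2, no other warp is estimated consistently. If it is a multiple of a fractional Brownian path of index $H\le 1/2$, the bias can vanish altogether. A warp whose slope stays clear of the bounds is then estimated consistently at all large amplitudes if and only if its derivative is Hölder continuous of order $H/(1-H)$. For Brownian curves we give an explicit lower bound on the critical amplitude, which is asymptotically exact for small warps of bounded curvature.

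*Keywords:* Consistency, Curve registration, Fractional Brownian motion, Longest increasing path, Warping function

## 1. Introduction

Suppose that one curve has been recorded twice, with noise, against two clocks that disagree. Registration is the estimation of the increasing function, or warp, that converts one clock into the other.

Most of the theory concerns smooth curves. Kneip and Gasser (1992) matched landmarks, while Wang and Gasser (1997) and Ramsay and Li (1998) minimized penalized distances between smoothed records. More recently, Wu (2026) proved the noise-free consistency of Sobolev-penalized criteria as the penalty tends to zero.

Bhaumik, Srivastava and Sengupta (2017) were motivated by ice core records, which are far from smooth. Their kernel-matched estimator rewards a warp whenever it brings together two raw observations of similar value, and they argued that this makes it sensitive to sharp features. However, sharpness plays no part in their theory. Their assumptions treat a jagged curve and a straight line alike, and exclude Brownian paths. It is therefore natural to ask whether sharp features can ever decide the consistency of this estimator and, if so, what kind of sharpness is needed.

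We answer this question for narrow bandwidths, where a warp can raise its score by steering through accidental coincidences of values. Some slopes leave more room for steering than others, and this creates a penalty on warping that persists as the samples grow. Finitely many peaks and valleys, however sharp, never overcome the penalty. Roughness at every scale can overcome it exactly, at a finite signal-to-noise ratio. Our main result determines the warps for which this happens.

Several parts of the argument have antecedents. Paths through random points were studied by Hammersley (1972), and Deuschel and Zeitouni (1995) found their variational limit for a non-uniform density. Basdevant and Gerin (2022) treated slope constraints by a linear change of coordinates, which we use. Kiwi, Loebl and Matoušek (2005) linked such paths to rare matches between two random sequences. Our first theorem adapts these ideas to kernel matching, and its limit resembles the elastic matching functionals of Trouvé and Younes (2000) and Billig (2026).

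It is also known that a non-differentiable fidelity term can give exact recovery under a fixed penalty (Burger and Osher, 2004; Chan and Esedoḡlu, 2005). Here the fidelity term is smooth, and the non-differentiability is supplied by the curve. We are not aware of an earlier result of this kind in registration.

In § 2 we describe the model and the estimator. In § 3 we find the limit of the estimator and characterize consistency, first for smooth curves and then for rough ones. In § 4 we evaluate the critical amplitude in the Brownian case. The scope of the results is discussed in § 5, and all proofs are in the Appendix.

## 2. Model and Methodology

Fix $0<\alpha<1<\beta$. Let $\mathbb G$ be the class of Lipschitz functions $g$ on $[0,1]$ with $g(0)=0$, $g(1)=1$ and $\alpha\le g'\le\beta$ almost everywhere. This class is convex, is compact in the supremum norm $\|\cdot\|$, and contains the identity map $\iota$. We call $g$ *interior* if $g'$ lies almost everywhere in a compact subinterval of $(\alpha,\beta)$.

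The data follow the model
$$
y_{1i}=m(t_i)+\epsilon_{1i}\quad(i=1,\dots,n_1),\qquad y_{2j}=m(g_0(s_j))+\epsilon_{2j}\quad(j=1,\dots,n_2), \tag{2.1}
$$
where $m:\mathbb R\to\mathbb R$ is continuous and $g_0\in\mathbb G$. With $n=n_1+n_2$, the criterion of Bhaumik *et al.* (2017) is
$$
L_n(g)=\frac{\sum_{i,j}K_1\!\left(\frac{t_i-g(s_j)}{h_t}\right)\frac1{h_y}K_2\!\left(\frac{y_{1i}-y_{2j}}{h_y}\right)}{\sum_{i,j}K_1\!\left(\frac{t_i-g(s_j)}{h_t}\right)}. \tag{2.2}
$$
The estimator $\hat g_n$ is any measurable maximizer of $L_n$ over $\mathbb G$. It is defined arbitrarily if the denominator vanishes for some $g$. We say that $\hat g_n$ is *consistent* if $\|\hat g_n-g_0\|\to0$ in probability. We say that it *misses* $g_0$ if $\mathrm{pr}(\|\hat g_n-g_0\|\le\rho)\to0$ for some $\rho>0$.

The following count motivates our range of bandwidths. Put $N=(n_1n_2h_y)^{1/2}$, and plot the point $(s_j,t_i)$ whenever $|y_{1i}-y_{2j}|\le h_y$. There are about $N^2$ such points. A fixed warp passes within $h_t$ of about $N^2h_t$ of them, whereas a warp chosen after seeing the data can pass through about $N$. We study the case $Nh_t\to0$, in which the second number dominates.

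Let $\phi$ be the density of $\epsilon_{11}-\epsilon_{21}$, and put
$$
\psi(x)=\{\phi(x)/\phi(0)\}^{1/2},\qquad a(v)=\{(v-\alpha)(\beta-v)\}^{1/2}.
$$
The functional that governs this case is
$$
J(g)=\int_0^1 a(g'(s))\,\psi\{m(g(s))-m(g_0(s))\}\,ds. \tag{2.3}
$$
The second factor of the integrand favours $g_0$. The first is strictly concave in the slope, and so favours $\iota$.

## 3. Consistency

We first identify what the estimator approaches.

**Theorem 3.1.** *Assume the following in the model (2.1).*

- **A1** *The time points are uniform on $[0,1]$. The errors within each data set have a common bounded density. All time points and errors are independent.*
- **A2** *The density $\phi$ is even and strictly decreasing on $[0,\infty)$, and $\psi(x)=1-\kappa x^2+o(x^2)$ as $x\to0$, for some $\kappa>0$.*
- **A3** *The kernels are bounded, even probability densities that are non-increasing on $[0,\infty)$, and $K_1$ is continuous.*
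- **A4** *As $n\to\infty$, we have $n_1/n\to\xi\in(0,1)$, $nh_t\to\infty$, $n^2h_y\to\infty$ and $n^2h_t^2h_y\to0$.*

*Then the set $\mathbb M$ of maximizers of $J$ over $\mathbb G$ is non-empty and compact, and the distance from $\hat g_n$ to $\mathbb M$ tends to zero in probability.*

Gaussian errors and kernels satisfy these conditions. By the theorem, $\hat g_n$ is consistent if $\mathbb M=\{g_0\}$ and misses $g_0$ if $g_0\notin\mathbb M$. We next show that the second alternative is the rule for ordinary curves.

**Theorem 3.2.** *Suppose that A1–A4 hold and that*
$$
\int_0^1\sup_{|h|\le\delta}\{m(t+h)-m(t)\}^2\,dt=o(\delta)\qquad(\delta\to0). \tag{3.1}
$$
*Then $\hat g_n$ is consistent if $g_0=\iota$, and misses $g_0$ otherwise.*

Condition (3.1) holds if $m$ is Hölder continuous of order above $1/2$, and hence for fractional Brownian paths of index $H>1/2$. It also holds if $m$ has locally bounded variation. In that case the supremum of the absolute increments has integral $O(\delta)$ and tends to zero uniformly.

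Theorem 3.2 shows that Theorem 3.6 of Bhaumik *et al.* (2017) needs a further hypothesis. Take $m(t)=t$, Gaussian errors and kernels, $h_t=n^{-0.9}$ and $h_y=n^{-0.4}$. Their assumptions hold, with continuity of the design densities understood on their supports, and so do ours. The gap is in their proof of uniform convergence, which bounds $K_1$ below by a positive constant on the whole line.

We now turn to rough curves. For $0<H\le1/2$ and $b:\mathbb R\to\mathbb R$, write $\Delta_h(t)=|h|^{-H}\{b(t+h)-b(t)\}$. We call $b$ *$H$-rough* if the following hold.

- **R1** The function $b$ is locally Hölder continuous of every order below $H$.
- **R2** For each $\theta\in(0,1)$, we have $|I|^{-1}\int_I\Delta_h^2\to1$ as $h\to0$, uniformly over intervals $I\subset[0,1]$ of length $|I|\ge|h|^\theta$.
- **R3** The integral $\int_0^1\Delta_h^4$ remains bounded as $h\to0$.

**Theorem 3.3.** *Almost every path of a standard fractional Brownian motion of index $H\le1/2$ is $H$-rough.*

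For fixed intervals, limits such as R2 are classical (Azaïs and Wschebor, 1996). From now on $b$ is a fixed function, so that a single null set of paths is excluded for all warps at once. We can now state the main result.

**Theorem 3.4.** *Suppose that A1–A4 hold and that $m=\sigma b$, where $\sigma>0$ and $b$ is $H$-rough with $0<H\le 1/2$. Let $g_0\ne\iota$ be interior.*

*(a) There is a critical amplitude $\sigma_c\in(0,\infty]$, not depending on the kernels or the bandwidths, such that $\hat g_n$ is consistent if $\sigma>\sigma_c$ and misses $g_0$ if $\sigma<\sigma_c$.*

*(b) The amplitude $\sigma_c$ is finite if and only if $g_0$ is continuously differentiable and $g_0'$ is Hölder continuous of order $H/(1-H)$.*

Thus a Brownian curve of sufficient amplitude identifies exactly those interior warps that have a Lipschitz derivative. Rougher curves identify rougher warps, but none of them identifies an interior warp with a corner.

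The mechanism is as follows. Displacing $g_0$ by a small function $u$ can increase $\int a(g')$ at first order in $u$. For a differentiable curve the resulting mismatch is of order $\int u^2$, which is too small to offset this gain. For an $H$-rough curve it is of order $\int|u|^{2H}$. Lemma A.4 shows that this remains so, up to a negligible multiple of $\int u'^2$, even when $u$ is tailored to the path. Lemma A.5 then excludes distant competitors.

## 4. Critical amplitude for Brownian curves

When $H=1/2$, the number $\sigma^2$ is the quadratic variation of $m$ per unit time, in the sense of R2. It has to exceed a multiple of the curvature of the warp.

**Theorem 4.1.** *In the setting of Theorem 3.4, let $H=1/2$, let $g_0$ be twice continuously differentiable, and put*
$$
\Lambda=\max_{0\le s\le1}\frac{(\beta-\alpha)^2\,|g_0''(s)|}{4\{g_0'(s)-\alpha\}^2\{\beta-g_0'(s)\}^2}.
$$

*(a) We have $\Lambda\le\kappa\sigma_c^2<\infty$.*

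*(b) If $g_0$ varies so that $\|g_0'-1\|\to0$ while $\|g_0''\|$ remains bounded, then $\kappa\sigma_c^2/\Lambda\to1$.*

For Gaussian errors whose two variances add up to $\omega^2$, we have $\kappa=1/(4\omega^2)$. With slopes restricted to $[1/2,2]$, part (b) then reads
$$
\sigma_c^2\sim9\,\omega^2\,\|g_0''\|.
$$
The right side does not depend on the Brownian path.

## 5. Discussion

The results give a precise sense in which kernel matching is feature sensitive. At narrow bandwidths its bias is removed by fluctuations present at all scales, and is not removed by isolated landmarks. On the fractional Brownian scale the dividing index is $H=1/2$, and Brownian motion itself lies on the favourable side.

The condition $nh_t\to\infty$ is used only to control the denominator of (2.2) and to ensure that $h_y\to0$. If the numerator alone is maximized, all the theorems hold with this condition replaced by $h_y\to0$. The time bandwidth may then be smaller than the sampling interval.

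There are limitations. We assume a uniform design and fixed end points, obtain no rate of convergence, and leave the case $\sigma=\sigma_c$ undecided. The implementation of Bhaumik *et al.* (2017) searches over splines with few knots and does not let $h_y$ shrink. It lies outside our setting, and our results do not conflict with its reported performance.

## Appendix: Proofs of theoretical results

The letter $C$ denotes constants that do not depend on $n$ or on the candidate warp. Integrals without limits are over $[0,1]$, unless the integrand is a kernel. Put
$$
S_n(g)=\sum_{i,j}K_1\!\left(\frac{t_i-g(s_j)}{h_t}\right)K_2\!\left(\frac{y_{1i}-y_{2j}}{h_y}\right),\qquad
D_n(g)=\frac1{n_1n_2h_t}\sum_{i,j}K_1\!\left(\frac{t_i-g(s_j)}{h_t}\right),
$$
so that $Nh_tL_n=S_n/(ND_n)$. Assumption A4 gives $N\to\infty$, $Nh_t\to0$ and $h_y\to0$. The first three lemmas assume A1–A4.

**Lemma A.1.** *The quantity $\sup_{g\in\mathbb G}|D_n(g)-1|$ tends to zero in probability.*

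*Proof.* Choose a bin width $w$ with $1/w$ an integer, $nw\to\infty$ and $w/h_t\to0$. The histogram densities $p_1,p_2$ of the two sets of time points satisfy $E\int(p_k-1)^2\le1/(n_kw)\to0$.

Let $K^+(x)$ and $K^-(x)$ be the supremum and infimum of $K_1$ within distance $(1+\beta)w/h_t$ of $x$. By A3, $K^\pm\to K_1$ in $L^1(\mathbb R)$. The value $D_n(g)$ lies between the two integrals
$$
\int_0^1\!\!\int_0^1 k^\pm(s,t)\,p_1(t)p_2(s)\,dt\,ds,\qquad k^\pm(s,t)=h_t^{-1}K^\pm\{(t-g(s))/h_t\}.
$$
The integral of $k^\pm$ in either variable is at most $\alpha^{-1}\int K^+$. By Schur's test these bilinear forms are uniformly bounded on $L^2$, so $p_1$ and $p_2$ may be replaced by 1 at a uniform cost $o_p(1)$. The remaining integrals tend to 1 uniformly in $g$, because $g$ spends time at most $2\eta/\alpha$ within $\eta$ of $\{0,1\}$. ∎

In the next two lemmas the sample sizes are replaced by independent Poisson variables with means $n_1$ and $n_2$. A *matching* is a set of pairs $(i,j)$ in which no $i$ and no $j$ is repeated.

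Suppose that pairs are selected by a fixed condition on their two observations, and that the expected number selected is $\mu$. By Mecke's formula, the expected number of matchings of size $k$ among them is $\mu^k/k!$. Hence the size $X$ of the largest matching satisfies
$$
Ee^{\theta X}\le\exp(\mu e^\theta)\qquad(\theta\in\mathbb R). \tag{A.1}
$$
Let $\mathcal E(g;\tau,\eta)$ be the set of pairs with $|t_i-g(s_j)|\le\tau$ and $|y_{1i}-y_{2j}|\le\eta$.

**Lemma A.2.** *Let $\tau,\eta>0$.*

*(a) There is a random variable $V$, with $EV\le Cn^2\tau\eta$, such that for every $g\in\mathbb G$ the removal of at most $V$ pairs turns $\mathcal E(g;\tau,\eta)$ into a matching.*

*(b) We have $E\sup_g\#\mathcal E(g;\tau,\eta)\le C(n\eta^{1/2}+n^2\tau\eta)$.*

*Proof.* Let $\nu_i$ count the other observations of the first data set that are within $2\tau/\alpha$ of observation $i$ in time and within $2\eta$ in value. Define $\nu_j'$ likewise for the second data set. If $(i,j)\in\mathcal E$, then $i$ occurs in at most $1+\nu_j'$ pairs of $\mathcal E$, and $j$ in at most $1+\nu_i$.

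Remove every pair with $\max(\nu_i,\nu_j')\ge1$. What remains is a matching. Charge a removed pair to $i$ if $\nu_i\ge\nu_j'$, and to $j$ otherwise. An index $i$ that is charged occurs in at most $1+\nu_i\le2\nu_i$ pairs, and similarly for $j$. Thus (a) holds with $V=2\sum\nu_i+2\sum\nu_j'$, the bound on $EV$ following from the boundedness of the densities.

As a bounded Lipschitz class, $\mathbb G$ can be covered by at most $e^{C/\tau}$ balls of radius $\tau$. For each centre $\tilde g$, apply (A.1) with $\theta=1$ to $\mathcal E(\tilde g;2\tau,\eta)$, for which $\mu\le Cn^2\tau\eta$. By Jensen's inequality, the largest matching over all centres has mean size at most $C/\tau+Cn^2\tau\eta$. By (a), the expectation in (b) obeys a bound of the same form. As it increases with $\tau$, we may replace $\tau$ by $\tau+1/(n\eta^{1/2})$, which gives (b). ∎

Fix an integer $A\ge1$. Call $(i,j)$ a *coincidence* if $z_{ij}=(y_{1i}-y_{2j})/h_y$ lies in $[-A,A]$. Give it the location $(s_j,t_i)$, the mark $z_{ij}$ and the weight $K_1(0)K_2(z_{ij})$. To avoid boundary cases, continue $g_0$ as the identity outside $[0,1]$ and continue both Poisson samples over the whole time axis. The added observations do not enter $S_n$ or $\mathcal E$. Put $\Psi(s,t)=\psi\{m(t)-m(g_0(s))\}$.

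A *path* is the graph of a function with slopes in $[\alpha,\beta]$. For $v\in[\alpha,\beta]$, the paths from a point $P$ to $P+d(1,v)$ fill a parallelogram $\Pi$ of area $d^2a(v)^2/(\beta-\alpha)$. We attach two variables to it:

- $Y^-(\Pi)$ is the greatest total weight of a set of coincidences in $\Pi$ that lie on one path.
- $Y^+(\Pi)$ is the greatest total weight of a matching of coincidences in $\Pi$ that lie within vertical distance $Ah_t$ of one path.

Almost surely $Y^-\le Y^+$.

**Lemma A.3.** *There is a constant $\Gamma_A\in(0,\infty)$, non-decreasing in $A$, such that for either sign and every real $\theta$,*
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup\left|\log E\exp\left\{\frac{\theta\,Y^\pm(\Pi)}{Nd}\right\}-\theta\,\Gamma_A\,a(v)\Psi(P)\right|=0.
$$
*The supremum is over $P\in[-1,2]^2$, $v\in[\alpha,\beta]$ and $R\le Nd\le4R$.*

*Proof.* Let $W(x)$ be the greatest weight of a coordinatewise increasing chain in a Poisson process of intensity $x$ on $[0,1]^2\times[-A,A]$, the last coordinate being the mark. A chain of $k$ points exists with probability at most $(2Ax)^k/(k!)^2$, so $Ee^{W(x)}\le e^{C\sqrt x}$.

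Chains in successive diagonal squares can be joined. As in Hammersley (1972), the subadditive ergodic theorem therefore gives $W(x)/\sqrt x\to w_A\in(0,\infty)$ in probability, with $w_A$ non-decreasing in $A$. Jensen's inequality gives $Ee^{\theta W(r^2y)/r}\le e^{C\theta\sqrt y}$ for $0\le\theta\le r$. By uniform integrability, for every real $\theta$,
$$
\log Ee^{\theta W(r^2y)/r}\to\theta w_A\sqrt y\qquad(r\to\infty), \tag{A.2}
$$
uniformly for $y$ in bounded subsets of $[0,\infty)$.

Now fix $R$ and take any sequence with $P_n\to P$, $v_n\to v$ and $Nd_n\to r$. Move $P_n$ to the origin and magnify both time axes by $N$. The intensity of marked coincidences becomes $\phi\{h_yz-m(t)+m(g_0(s))\}$. Since $\phi$ is a convolution of bounded densities, it is continuous, so this intensity tends to $\phi(0)\Psi(P)^2$ uniformly on bounded sets.

Consider the $k$th factorial moment of the number of coincidences in a bounded set. By Mecke's formula it is a sum over the bipartite graphs with $k$ edges that describe which indices are shared, and each term factorizes over connected components. A spanning tree shows that a component with $q$ vertices contributes
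$$
O\{(n/N)^qh_y^{q-1}\}=O(h_y^{q/2-1}).
$$
Only the graph of $k$ disjoint edges survives in the limit. The counts in all bounded sets are thus asymptotically Poisson with the stated intensity. Convergence of the means and void probabilities implies that the point process converges in distribution to the Poisson process (Kallenberg, 1973).

Almost surely, no limit point lies on the boundary of the limiting parallelogram, no two are joined by a line of slope $\alpha$ or $\beta$, and no mark is a discontinuity of $K_2$. Also $NAh_t\to0$. Hence both $Y^+$ and $Y^-$ converge in distribution to the greatest weight of limit points on one path in that parallelogram. Mapping the parallelogram linearly to the unit square shows that this weight has the law of $W(r^2y)$, where
$$
y=\phi(0)\Psi(P)^2a(v)^2/(\beta-\alpha).
$$
Exponential moments converge as well, by (A.1) with $\mu=O(R^2)$. Compactness of the parameter range and (A.2) now give the lemma, with $\Gamma_A=w_A\{\phi(0)/(\beta-\alpha)\}^{1/2}$. ∎

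**Proof of Theorem 3.1.** If $g_k\to g$ in $\mathbb G$, then $g_k'\to g'$ weakly in $L^2$ and $\Psi(s,g_k(s))\to\Psi(s,g(s))$ uniformly. Since $a$ is concave and continuous, $J$ is upper semicontinuous. Thus $\mathbb M$ is non-empty and compact.

We shall find $\Gamma\in(0,\infty)$ such that, for every non-empty closed $\mathbb F\subset\mathbb G$ and every $\varepsilon>0$,
$$
\max_{\mathbb G}S_n/N\ge\Gamma\max_{\mathbb G}J-\varepsilon,\qquad \max_{\mathbb F}S_n/N\le\Gamma\max_{\mathbb F}J+\varepsilon \tag{A.3}
$$
with probability tending to one. The theorem then follows from Lemma A.1, on taking for $\mathbb F$ the warps at distance at least $\rho$ from $\mathbb M$.

*Reductions.* Adding observations increases $S_n$. With probability tending to one, the actual samples can be sandwiched between Poisson samples with means $n_k\pm n^{2/3}$. It is therefore enough to prove (A.3) for Poisson samples.

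Let $S_n^A(g)$ be the part of $S_n(g)$ that comes from $\mathcal E(g;Ah_t,Ah_y)$. For $r=1,2$ put $q_{rk}=K_r(k-1)-K_r(k)\ge0$, so that $\sum_{k\ge1}kq_{rk}<\infty$. By the monotonicity of the kernels,
$$
S_n(g)-S_n^A(g)\le\sum_{\max(k,l)>A}q_{1k}q_{2l}\,\#\mathcal E(g;kh_t,lh_y).
$$
Lemma A.2(b) bounds the expected supremum of each count by $CNkl$. Hence $E\sup(S_n-S_n^A)/N\to0$ as $A\to\infty$, uniformly in $n$. In the same way $E\sup S_n\le CN$.

It now suffices to prove (A.3) with $S_n^A$ and $\Gamma_A$ in place of $S_n$ and $\Gamma$. Indeed, since $J(\iota)>0$, the lower bound will show that $\Gamma_A$ is bounded, and we may take $\Gamma=\lim\Gamma_A$.

For a large fixed $R$, put $M=\lfloor N/R\rfloor$ and $d=1/M$. Given $g$, let $P_k=(kd,g(kd))$, and let $\bar g\in\mathbb G$ be the polygon through these points, with slopes $v_k$. Uniformly in $g$,
$$
J(\bar g)=d\sum_{k=0}^{M-1}a(v_k)\Psi(P_k)+o(1)\ge J(g)-o(1), \tag{A.4}
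$$
by the uniform continuity of $\Psi$ and Jensen's inequality.

*Lower bound.* Take $g\in\mathbb M$, and let $\Pi_k$ be the parallelogram from $P_k$ to $P_{k+1}$. Joining the optimal paths in these parallelograms produces a member of $\mathbb G$. Thus $\max S_n^A\ge\sum_kY^-(\Pi_k)$.

The summands depend on disjoint time intervals of each sample, and so are independent. Apply Markov's inequality and Lemma A.3 with $\theta=-1$. For large $R$ and then large $n$, we obtain
$$
\sum_k\frac{Y^-(\Pi_k)}{Nd}\ge\Gamma_A\sum_ka(v_k)\Psi(P_k)-\varepsilon M
$$
outside an event of probability $e^{-\varepsilon M/2}$. With (A.4), this gives the lower bound.

*Upper bound.* Round the height of each $P_k$ to a multiple of $\varepsilon d$, obtaining $\tilde P_k$. As $g$ ranges over $\mathbb G$, at most $(C/\varepsilon)^M$ sequences arise. Put $B=2/\min(1-\alpha,\beta-1)$, and let $\tilde\Pi_k$ be the parallelogram
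$$
\text{from}\quad O_k=\tilde P_k-B\varepsilon d\,(1,1)\quad\text{to}\quad\tilde P_{k+1}+B\varepsilon d\,(1,1).
$$
It has width $d'=(1+2B\varepsilon)d$ and slope $\tilde v_k=v_k+O(\varepsilon)$.

If $|e|\le\varepsilon d$, the graph of $g+e$ over $[kd,(k+1)d]$ extends to a path between these two corners, by the choice of $B$. It therefore lies in $\tilde\Pi_k$. Since $Ah_t\le\varepsilon d$ for large $n$, Lemma A.2(a) gives, for all $g$,
$$
S_n^A(g)\le\sum_kY^+(\tilde\Pi_k)+K_1(0)K_2(0)V,\qquad EV=O(N^2h_t)=o(N).
$$

For small $\varepsilon$, the parallelograms with even $k$ have disjoint projections on both axes, and so do those with odd $k$. Fix $\theta>0$. Apply the Cauchy–Schwarz inequality to the two groups, and then Lemma A.3 with $2\theta$. For large $R$ and then large $n$, every rounded sequence satisfies
$$
\mathrm{pr}\left[\sum_k\left\{\frac{Y^+(\tilde\Pi_k)}{Nd'}-\Gamma_Aa(\tilde v_k)\Psi(O_k)\right\}>\varepsilon M\right]\le e^{M(1-\theta\varepsilon)}.
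$$
With $\theta=\{2+\log(C/\varepsilon)\}/\varepsilon$, the sum of these probabilities over all sequences is at most $e^{-M}$.

As $a$ is Hölder continuous of order $1/2$, it follows that
$$
S_n^A(g)/N\le\Gamma_AJ(\bar g)+C\varepsilon^{1/2}+o_p(1),
$$
uniformly in $g$. Finally, $\|\bar g-g\|\le\beta d\to0$. Compactness and upper semicontinuity give $\limsup_n\sup_{g\in\mathbb F}J(\bar g)\le\max_{\mathbb F}J$. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

In the remaining proofs we write $J_0(g)=\int a(g')$, so that $J\le J_0$ and $J(g_0)=J_0(g_0)$. By A2, $1-\psi(x)\le Cx^2$ for all $x$. With $c=1/(\beta-\alpha)$ we have $a''=-(\beta-\alpha)^2/(4a^3)\le-2c$. Hence
$$
a(v)\le a(v_0)+a'(v_0)(v-v_0)-c(v-v_0)^2\qquad(\alpha<v_0<\beta,\ \alpha\le v\le\beta). \tag{A.5}
$$
In particular,
$$
J_0(g)\le a(1)-c\int(g'-1)^2. \tag{A.6}
$$

**Proof of Theorem 3.2.** If $g_0=\iota$, then (A.6) gives $\mathbb M=\{\iota\}$. Otherwise put $g_\tau=(1-\tau)g_0+\tau\iota$, so that $\|g_\tau-g_0\|\le\tau$. By concavity, (3.1) and the substitution $t=g_0(s)$,
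$$
J(g_\tau)\ge J_0(g_\tau)-C\int\{m(g_\tau)-m(g_0)\}^2\ge J(g_0)+\tau\{a(1)-J_0(g_0)\}-o(\tau).
$$
By (A.6) this exceeds $J(g_0)$ for small $\tau>0$. Thus $g_0\notin\mathbb M$. ∎

**Proof of Theorem 3.3.** Property R1 is standard. The process $\Delta_h$ is stationary and standard Gaussian. Its correlation at lag $|h|x$ is
$$
r(x)=\tfrac12\left(|x+1|^{2H}+|x-1|^{2H}\right)-|x|^{2H},
$$
which is square integrable.

For $q=2,4$, put $X(h,I)=|I|^{-1}\int_I(\Delta_h^q-E\Delta_h^q)$. The covariance of the $q$th powers is at most $Cr^2$. Hence $EX^2\le C|h|/|I|\le C|h|^{1-\theta}$ when $|I|\ge|h|^\theta$. For Gaussian polynomials of bounded degree, every $L^k$ norm is bounded by a multiple of the $L^2$ norm (Janson, 1997, Theorem 5.10). Thus $E|X|^k\le C_k|h|^{k(1-\theta)/2}$ for every $k$.

For $2^{-j-1}\le|h|\le2^{-j}$, restrict $h$ and the end points of $I$ to multiples of $2^{-Lj}$, where $L\ge2$ is a fixed integer. There are $O(2^{3Lj})$ choices. Markov's inequality with large $k$ and the Borel–Cantelli lemma show that the maximum of $|X|$ over these choices tends to zero almost surely.

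For general $(h,I)$, round $h$ towards zero and $I$ outwards. By R1 this changes $X$ by $O(2^{Cj-LjH/2})$, where $C$ does not depend on $L$. The change is negligible if $L$ is large. Letting $\theta$ range over the rationals in $(0,1)$ gives R2 and R3. ∎

The proof of Theorem 3.4 uses three deterministic lemmas. The first evaluates the mismatch caused by an arbitrary small displacement.

**Lemma A.4.** *Let $b$ be $H$-rough and let $\eta>0$. There is $\delta_0>0$ such that every Lipschitz $u$ with $u(0)=u(1)=0$ and $\|u\|\le\delta_0$ satisfies*
$$
\left|\int\{b(t+u(t))-b(t)\}^2dt-\int|u|^{2H}\right|\le\eta\int\left(|u|^{2H}+u'^2\right).
$$

*Proof.* Assume that $\delta_0^{H/4}\le1/2$. Start at any point $x$ of a component of $\{u\ne0\}$, and put $h=u(x)$ and $\delta=|h|$. Move right until $|u-h|$ first equals $\delta^{1+H/4}$. This happens within the component. Repeat from the new point, with its own $h$ and $\delta$, and proceed in the same way to the left of $x$.

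By continuity, these points cannot accumulate where $u\ne0$. We have therefore divided $\{u\ne0\}$ into intervals $I$, each carrying a value $h$, with
$$
\max_I|u-h|=\delta^{1+H/4},\qquad\delta=|h|\le\delta_0.
$$
It suffices to prove the inequality on each $I$. Put $H'=H/(1+H/8)$. Then $H'<H$, $(1+H/4)H'>H$ and $2H'>H$. Below, $o(\cdot)$ refers to $\delta_0\to0$ and is uniform in $u$ and $I$.

Suppose first that $|I|\ge\delta^{1-H/4}$. By R2, $\int_I\{b(t+h)-b(t)\}^2dt=\{1+o(1)\}|I|\delta^{2H}$. By R1, on $I$,
$$
|b(t+u(t))-b(t+h)|\le C\delta^{(1+H/4)H'}=o(\delta^H).
$$
Also $|u|=\{1+o(1)\}\delta$ on $I$. By the triangle inequality in $L^2(I)$, both integrals on the left of the claimed inequality equal $\{1+o(1)\}|I|\delta^{2H}$.

Suppose next that $|I|<\delta^{1-H/4}$. The Cauchy–Schwarz inequality gives
$$
\int_Iu'^2\ge\delta^{2+H/2}/|I|\ge|I|\,\delta^H.
$$
Both integrals on the left are at most $C|I|\delta^{2H'}$, which is $o(1)\int_Iu'^2$. ∎

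For $g\in\mathbb G$, put $u=g-g_0$ and $Q(u)=\int\{b(g)-b(g_0)\}^2$. Let $\lambda\le\beta/\alpha$ be the ratio of the essential supremum to the essential infimum of $g_0'$ on an interval containing the support of $u$. Apply Lemma A.4 to $u\circ g_0^{-1}$ and change variables. For every $\eta>0$ we obtain
$$
(\lambda^{-1}-\eta)\int|u|^{2H}-\eta\int u'^2\ \le\ Q(u)\ \le\ (\lambda+\eta)\int|u|^{2H}+\eta\int u'^2 \tag{A.7}
$$
whenever $\|u\|\le\delta(\eta)$, where $\delta(\eta)>0$ does not depend on $g_0$.

The second lemma shows that a rough curve cannot agree with a stretched copy of itself on a set of positive measure.

**Lemma A.5.** *Let $b$ be $H$-rough, and let $\varphi$ be an increasing bi-Lipschitz bijection of $[0,1]$. Then $\varphi'=1$ almost everywhere on $Z=\{t:b(\varphi(t))=b(t)\}$.*

*Proof.* For measurable $U\subset[0,1]$, put
$$
T_\delta(U)=\delta^{-1-2H}\iint_{t,t'\in U,\ 0<t'-t<\delta}\{b(t')-b(t)\}^2\,dt\,dt'.
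$$
By R2 and R3, $\Delta_h^2\to1$ weakly in $L^2[0,1]$ as $h\to0$. Meanwhile $1_U(t)1_U(t+h)\to1_U(t)$ strongly. Writing $t'=t+h$, we find that $T_\delta(U)\to|U|/(1+2H)$, where $|U|$ is Lebesgue measure.

Suppose that $\varphi'>1$ on a subset of $Z$ of positive measure. Then there are numbers $1<v_1<v_2<v_1^{1+H}$ and $\delta_1>0$, and a set $U\subset Z\cap[0,1-\delta_1]$ of positive measure, such that
$$
v_1<\varphi'(t)<v_2,\qquad\varphi(t+h)-\varphi(t)\ge v_1h\qquad(t\in U,\ 0<h\le\delta_1).
$$
For $t\in U$ and $\delta\le\delta_1$, the inequality $\varphi(t')-\varphi(t)<v_1\delta$ forces $t'-t<\delta$. Since $b\circ\varphi=b$ on $U$, a change of variables gives
$$
T_{v_1\delta}(\varphi(U))\le v_1^{-1-2H}v_2^2\,T_\delta(U).
$$
Letting $\delta\to0$ yields $|\varphi(U)|\le v_1^{-1-2H}v_2^2|U|<v_1|U|$. This contradicts $\varphi'>v_1$ on $U$. The same argument applied to $\varphi^{-1}$ excludes $\varphi'<1$. ∎

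**Lemma A.6.** *Let $0<H\le1/2$, and let $F$ be Hölder continuous of order $\gamma=H/(1-H)$ on $[0,1]$. There is a constant $C_F$ such that every Lipschitz $u$ with $u(0)=u(1)=0$ satisfies*
$$
\left|\int Fu'\right|\le\frac c4\int u'^2+C_F\int|u|^{2H}.
$$

*Proof.* Let $[F]$ be the Hölder constant, and extend $F$ as a constant beyond 1. The average $F_r(s)=r^{-1}\int_s^{s+r}F$ satisfies $|F-F_r|\le[F]r^\gamma$ and $|F_r'|\le[F]r^{\gamma-1}$.

For $\delta=2^k$ with $k\in\mathbb Z$, put $u_\delta=\mathrm{sgn}(u)\min\{(|u|-\delta)_+,\delta\}$. Then $u'=\sum_\delta u_\delta'$ almost everywhere. Take $r=\delta^{1-H}$, write $F=(F-F_r)+F_r$, and integrate the second term by parts. This gives
$$
\left|\int Fu_\delta'\right|\le[F]\left(\delta^H\int_{\delta<|u|\le2\delta}|u'|+\delta^{2H}\,\bigl|\{|u|>\delta\}\bigr|\right).
$$
The sum over $\delta$ is at most $[F]\{\int|u|^H|u'|+(1-2^{-2H})^{-1}\int|u|^{2H}\}$. Young's inequality completes the proof. ∎

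**Proof of Theorem 3.4.** Write $J_\sigma$ and $\mathbb M_\sigma$ to show the dependence on the amplitude. The value $J_\sigma(g_0)=J_0(g_0)$ does not depend on $\sigma$. As $\sigma$ increases to infinity, $J_\sigma(g)$ decreases to
$$
J_\infty(g)=\int_{Z(g)}a(g'),\qquad Z(g)=\{s:b(g(s))=b(g_0(s))\}.
$$
Lemma A.5, applied to $g\circ g_0^{-1}$, shows that $g'=g_0'$ almost everywhere on $Z(g)$. If $g\ne g_0$, then $Z(g)$ cannot have full measure. Since $a(g_0')>0$, we conclude that
$$
J_\infty(g)<J_0(g_0)\qquad(g\ne g_0). \tag{A.8}
$$

*Part (a).* Put $\sigma_c=\inf\{\sigma>0:g_0\in\mathbb M_\sigma\}$. This is positive, because $J_\sigma(\iota)\to a(1)>J_0(g_0)$ as $\sigma\to0$. If $\sigma<\sigma_c$, then $\hat g_n$ misses $g_0$ by Theorem 3.1.

If $\sigma>\sigma_c$, choose $\sigma'<\sigma$ with $g_0\in\mathbb M_{\sigma'}$. Any $g\in\mathbb M_\sigma$ satisfies
$$
J_0(g_0)\le J_\sigma(g)\le J_{\sigma'}(g)\le J_0(g_0).
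$$
As $\psi$ is strictly decreasing on $[0,\infty)$, equality forces $a(g')=0$ almost everywhere outside $Z(g)$. Then $J_\infty(g)=J_0(g_0)$, and (A.8) gives $g=g_0$. Hence $\hat g_n$ is consistent.

*Part (b), sufficiency.* Put $F=a'(g_0')$, which is Hölder continuous of order $\gamma=H/(1-H)$ because $g_0$ is interior. Let $a_*=\inf a(g_0')>0$. For $g=g_0+u\in\mathbb G$, put $p=1-\psi[\sigma\{b(g)-b(g_0)\}]$. By (A.5),
$$
J_0(g_0)-J_\sigma(g)\ge-\int Fu'+c\int u'^2+\int a(g')\,p.
$$
Since $a^2$ has Lipschitz constant $\beta-\alpha$, we have $a(g')\ge a(g_0')-(\beta-\alpha)|u'|/a_*$. Young's inequality now gives
$$
J_0(g_0)-J_\sigma(g)\ge-\int Fu'+\frac c2\int u'^2+\int\{a(g_0')-C_*p\}\,p, \tag{A.9}
$$
where $C_*$ depends only on $\alpha$, $\beta$ and a lower bound for $a_*$.

Choose $\sigma_0$ with $a_*\kappa\sigma_0^2\alpha/(4\beta)\ge C_F+1$, and take $\sigma=\sigma_0$. If $\|u\|$ is small, A2 shows that the last integral in (A.9) is at least $\frac12a_*\kappa\sigma_0^2Q(u)$. Apply (A.7) with $\eta\le\alpha/(2\beta)$ so small that $\frac12a_*\kappa\sigma_0^2\eta\le c/4$, and apply Lemma A.6. We obtain a number $\rho>0$ such that
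$$
J_0(g_0)-J_{\sigma_0}(g)\ge\int|u|^{2H}\qquad(\|u\|\le\rho).
$$
By monotonicity this also holds for every $\sigma\ge\sigma_0$, with the same $\rho$.

It remains to exclude distant warps. The sets
$$
\{g\in\mathbb G:\|g-g_0\|\ge\rho,\ J_\sigma(g)\ge J_0(g_0)\}
$$
are compact and decrease with $\sigma$. By (A.8) their intersection is empty, so one of them is empty. Therefore $\sigma_c<\infty$.

*Part (b), necessity.* We compare $g_0$ with its chords. This is a standard device in the regularity theory of variational integrals, where the same exponent arises for $\int(u'^2+|u|^{2H})$ (Phillips, 1983; Giaquinta and Giusti, 1984).

Suppose that $g_0\in\mathbb M_\sigma$ for some $\sigma$. Given an interval $I$, let $v$ be the mean of $g_0'$ over $I$ and put $e^2=|I|^{-1}\int_I(g_0'-v)^2$. Obtain $g=g_0+u$ by replacing $g_0$ on $I$ with its chord. Then $\int u'^2=|I|e^2$ and $\|u\|\le|I|e$. By (A.5) with $v_0=v$, and the maximality of $g_0$,
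$$
c|I|e^2\le J_0(g)-J_0(g_0)\le J_0(g)-J_\sigma(g)\le C\sigma^2Q(u).
$$
Apply the upper bound of (A.7) with $C\sigma^2\eta\le c/2$. For all sufficiently short $I$ this gives $e^2\le C'(|I|e)^{2H}$, and hence $e\le C''|I|^\gamma$. As $g_0'$ is bounded, the last inequality holds for all $I$ after enlarging $C''$.

By the criterion of Campanato (1963), a function whose root mean square deviation from its mean on every interval $I$ is $O(|I|^\gamma)$, with $0<\gamma\le1$, agrees almost everywhere with a Hölder function of order $\gamma$. This proves necessity. ∎

**Proof of Theorem 4.1.** Finiteness of $\sigma_c$ follows from Theorem 3.4. With $F=a'(g_0')$, the formula for $a''$ gives $\Lambda=\max|F'|/a(g_0')$.

(a) Suppose that $g_0\in\mathbb M_\sigma$. Let $\chi\ge0$ be smooth, with integral 1 and support in an interval $I\subset(0,1)$. Put $g=g_0\pm\tau\chi$ and let $\tau$ decrease to zero. Integration by parts gives
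$$
J_0(g)-J_0(g_0)=\mp\tau\int F'\chi+O(\tau^2).
$$
By maximality this is at most $J_0(g)-J_\sigma(g)$. By A2 and (A.7), the latter is at most $\tau\{\kappa\sigma^2\lambda\max_Ia(g_0')+o(1)\}$, where $\lambda=\max_Ig_0'/\min_Ig_0'$. Hence
$$
\left|\int F'\chi\right|\le\kappa\sigma^2\lambda\max_Ia(g_0').
$$
Shrinking $I$ to a point $s$ gives $|F'(s)|\le\kappa\sigma^2a(g_0'(s))$. Thus $\Lambda\le\kappa\sigma^2$.

(b) Fix $\varepsilon>0$ and define $\sigma$ by $\kappa\sigma^2=(1+\varepsilon)\Lambda$. This amplitude stays bounded as $g_0$ varies. Let $g=g_0+u\in\mathbb M_\sigma$. Then $J_0(g)\ge J_0(g_0)\to a(1)$, so (A.6) gives $\|g-\iota\|\to0$ and hence $\|u\|\to0$.

Consequently, uniformly on $[0,1]$,
$$
a(g_0')\to a(1),\qquad p\to0,\qquad p=\{1+o(1)\}\kappa\sigma^2\{b(g)-b(g_0)\}^2.
$$
Moreover $\lambda\to1$ in (A.7), and $|\int Fu'|=|\int F'u|\le\Lambda\int a(g_0')|u|$. Substituting in (A.9), we obtain
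$$
0\ge J_0(g_0)-J_\sigma(g)\ge\left\{\frac c2-o(1)\right\}\int u'^2+\Lambda\,a(1)\{\varepsilon-o(1)\}\int|u|.
$$
Eventually this forces $u=0$, so that $\kappa\sigma_c^2\le(1+\varepsilon)\Lambda$. Together with (a), this proves (b). ∎
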